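# Every Boundary Gain Is a Backstepping Gain: What the Goursat Kernel Does Not Tell the Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In delay-compensated backstepping for a reaction-diffusion PDE, and in its DeepONet implementation, one operator maps the reactivity $\lambda$ to the delay-free gain $g=k(1,\cdot)$, and a second operator turns $g$ and $\lambda$ into the predictor gains. We ask which functions occur as $g$, and what $g$ reveals about the plant. We prove that every $g\in H^1(0,1)$ with $g(0)=0$ occurs, with no condition on size or sign. The plants whose exact backstepping gain is $g$ form an infinite-dimensional analytic manifold. If $g(1)<0$, which means positive mean reactivity, this manifold contains plants with any prescribed finite set of unstable eigenvalues. One gain, however small, therefore converts plants with arbitrarily many, arbitrarily fast unstable modes into the heat equation. Under an input delay of any length, no predictor feedback stabilizes all of these plants, so the second operator cannot do without $\lambda$.

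## I. Introduction

We determine the range and the level sets of the operator that assigns to a reaction-diffusion plant its backstepping gain, and we draw the consequences for delay compensation.

### A. Backstepping gains as outputs of an operator

PDE backstepping obtains a stabilizing gain as the trace $k(1,\cdot)$ of the solution of a Goursat problem [3], [7]. An input delay is compensated by using this trace as the initial condition of a parabolic kernel PDE [2]. Operator learning treats such designs as nonlinear maps from plants to kernels [4], [5], or directly to gains [6]. These works establish continuity and approximability of the maps.

Wang, Diagne and Krstić [1] learn the delay-compensated design with two networks in cascade. The first passes $k(1,\cdot)$ to the second, which also receives $\lambda$. This architecture raises a question. *Which signals can pass between the two networks, and could the second network work from that signal alone?* For the hyperbolic plant of [4], the kernel equation $k=-\beta+\beta*k$ is symmetric in the gain $k$ and the coefficient $\beta$, so the gain identifies the plant. The parabolic case turns out to be very different.

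### B. Inverse spectral theory and its relation to PDE backstepping

Our problem resembles Kalman's inverse problem of optimal control [8]: the feedback is given, and we seek the data for which a design method produces it.

The closest results concern the zero gain. Its level set is the set of potentials isospectral to zero, described by Pöschel and Trubowitz [10]. Each such potential is determined by its left half, by the theorem of Hochstadt and Lieberman [12]; see [13] for solvability. The trace of the *inverse* kernel is also well understood, because it is equivalent to the spectrum [14]. The trace of the direct kernel depends on the eigenfunctions too. Recovery of a potential from spectral data under integral boundary conditions is studied in [15]. To our knowledge, existence of a plant for an arbitrary gain has not been considered.

Our tools are Gelfand–Levitan theory [9]–[11], its formulas for removing and inserting eigenvalues [16], [17], and estimates that involve only a primitive of the potential, an idea from the theory of singular potentials [18], [19].

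### C. Contribution of the paper

- Every gain in $H^1$ that vanishes at the uncontrolled end is an exact backstepping gain (Theorem 1(i)). The range is also identified for the $C^1$ plants of [1].
- The plants that share a gain are parametrized by $\lambda|_{(0,1/2)}$, which ranges over an open set (Proposition 1).
- A gain with $g(1)<0$ places no restriction on the unstable spectrum (Theorem 1(ii)).
- No rule that chooses predictor gains from such a $g$ alone can guarantee stability, for any positive delay (Theorem 2).

***Organization of paper.*** Section II recalls the design and the spectral facts we need. Section III describes the level sets, and Section IV constructs plants in them. Section V treats the delayed system, and Section VI concludes.

## II. Delay-Compensated Backstepping and Its Gain Operator

Consider the plant
$$u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t-D).\tag{1}$$
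We identify it with the real function $\lambda\in L^2(0,1)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of that space. The backstepping kernel solves
$$k_{xx}-k_{yy}=\lambda(y)k,\qquad k(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^x\lambda\tag{2}$$
on $0\le y\le x\le1$, in the integral form given in Appendix A. The predictor kernel solves
$$\gamma_x=D(\gamma_{yy}+\lambda(y)\gamma),\qquad \gamma(x,0)=\gamma(x,1)=0,\qquad\gamma(0,y)=k(1,y).\tag{3}$$
The controller of [1], [2] is
$$U(t)=\langle p,u(\cdot,t)\rangle+\int_0^D\rho(\tau)U(t-\tau)\,d\tau,\tag{4}$$
with $p=\gamma(1,\cdot)$ and $\rho(\tau)=-\gamma_y(\tau/D,1)$. We study
$$\mathcal G(\lambda)=k(1,\cdot),\qquad \Lambda(g)=\mathcal G^{-1}(g),\qquad \mathcal H=\{g\in H^1(0,1):g(0)=0\}.$$
When $D=0$, the feedback $U=\langle g,u\rangle$ makes every plant in $\Lambda(g)$ equivalent to the Dirichlet heat equation. Thus $\|u(\cdot,t)\|\le C_\lambda e^{-\pi^2t}\|u(\cdot,0)\|$, with an overshoot $C_\lambda$ that depends on the plant.

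Let $\phi_s(x)$ solve $\phi''+\lambda\phi=s\phi$ with $\phi(0)=0$ and $\phi'(0)=1$, and put $P(s)=\phi_s(1)$. For $\lambda=0$ these functions are
$$\psi_s(x)=\frac{\sinh(\sqrt s\,x)}{\sqrt s},\qquad S(s)=\psi_s(1).$$
The open-loop eigenvalues $\mu_1>\mu_2>\cdots$ are the zeros of $P$. The normalized eigenfunctions are $e_n=c_n\phi_{\mu_n}$ with $c_n>0$, and we set $E_n(x)=\int_x^1e_n^2$. The pairs $(\mu_n,c_n)$ are the *spectral data*. Green's formula and its limit as $s\to\mu_n$ give
$$\langle e_n,\phi_s\rangle=-\frac{e_n'(1)P(s)}{s-\mu_n},\qquad c_ne_n'(1)P'(\mu_n)=-1.\tag{5}$$

We use four classical facts [9]–[11], [16], [17].

**(F1)** Let $K$ be the Volterra operator with kernel $k$, and let $I+L=(I-K)^{-1}$. Then $(I-K)\phi_s=\psi_s$. The kernel $l$ of $L$ is continuous, and $l(x,x)=k(x,x)$.

**(F2)** Suppose that $\mu_n$ is strictly decreasing, $c_n>0$, and the sequences $\mu_n+n^2\pi^2-\mathrm{const}$ and $c_n-\sqrt2n\pi$ belong to $\ell^2$. Then these are the spectral data of exactly one $\lambda\in L^2$.

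**(F3)** With $F(x,y)=\sum_n[c_n^2\psi_{\mu_n}(x)\psi_{\mu_n}(y)-2\sin n\pi x\sin n\pi y]$,
$$l(x,y)+F(x,y)+\int_0^xl(x,z)F(z,y)\,dz=0,\qquad 0\le y\le x<1.\tag{6}$$

**(F4)** Let $M>\mu_1$ and $\alpha>0$. Replace $(\mu_N,c_N)$ by $(M,\alpha)$ and keep all other spectral data. We call this an *exchange* and mark the new plant by a tilde. For $x<1$, define
$$\chi_s=\phi_s+\frac{e_N}{E_N}\int_0^xe_N\phi_s,\qquad W=\int_0^xe_N\phi_M.\tag{7}$$
Then
$$\tilde\phi_M=\frac{\chi_M}{1+\alpha^2\int_0^x\chi_M^2},\qquad \tilde\phi_s=\chi_s-\alpha^2\tilde\phi_M\int_0^x\chi_M\chi_s,\tag{8}$$
$$\tilde\lambda=\lambda+2(\log Z)'',\qquad Z=E_N\Big(1+\alpha^2\int_0^x\phi_M^2\Big)+\alpha^2W^2.\tag{9}$$
An exchange raises the indices $n<N$ by one and leaves the indices $n>N$ unchanged. Comparing zeros, and then using (5), we obtain
$$\tilde P(s)=P(s)\frac{s-M}{s-\mu_N},\qquad \tilde e_n'(1)=e_n'(1)\frac{\mu_N-\mu_n}{M-\mu_n}\quad(n>N).\tag{10}$$

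**Lemma 1** ***[gain in spectral form].*** For every plant,
$$\langle\mathcal G(\lambda),\phi_s\rangle=P(s)-S(s).\tag{11}$$
In particular, $\lambda\in\Lambda(g)$ if and only if, at every eigenvalue,
$$\langle g,e_n\rangle=-c_nS(\mu_n).\tag{12}$$

*Proof.* Evaluate (F1) at $x=1$, and use completeness of the $e_n$. ∎

## III. Plants That Share a Gain

**Proposition 1** ***[the left half of the plant is a coordinate].*** The map $\lambda\mapsto(\lambda|_{(0,1/2)},\mathcal G(\lambda))$ is an analytic diffeomorphism of $L^2(0,1)$ onto an open subset of $L^2(0,\frac12)\times\mathcal H$. Hence each nonempty $\Lambda(g)$ is the graph of an analytic map from an open subset of $L^2(0,\frac12)$ to $L^2(\frac12,1)$.

**Proposition 2** ***[smooth plants].*** If $\lambda\in C^1[0,1]$, then $g=\mathcal G(\lambda)$ belongs to
$$\mathcal H_2=\{g\in C^2[0,1]:g(0)=g''(0)=0\}.$$
Conversely, if $g\in\mathcal H_2$, then the $C^1$ plants are dense in $\Lambda(g)$ in the $L^2$ norm.

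Both propositions are proved in Appendix A. They leave open whether $\Lambda(g)$ is nonempty, which we settle next.

## IV. Construction of a Plant from a Gain

We solve (12) by a fixed-point argument in the coefficients $\langle g,e_n\rangle$. The basis $e_n$ is unknown, but it is orthonormal, so the coefficients always lie in the ball of radius $\|g\|$.

### A. Uniform estimates

A set of plants is *$H^{-1}$-bounded* if its members can be written as $\lambda=\sigma'$ with $\|\sigma\|$ uniformly bounded.

**Lemma 2** ***[bounds on eigenfunctions].*** On an $H^{-1}$-bounded set, the following hold with uniform positive constants $\nu$, $C$ and $C_d$.

(a) $n^2/C\le\nu-\mu_n\le Cn^2$.

(b) $|e_n|\le C$, $|e_n'+\sigma e_n|\le Cn$, and $|e_n'(1)|\ge n/C$. In particular $c_n,|e_n'(1)|\le Cn$. Also, $E_n(1-d)\ge1/C_d$ for $0<d\le1$.

(c) The functions $\phi_s$ and $\phi_s'+\sigma\phi_s$ are uniformly bounded for $s$ in a bounded real interval. Moreover, $|\phi_s|\le CS(s)$ for $s\ge0$, and $P(s)\ge(s-\mu_1)/C$ for $s\ge\mu_1$.

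(d) $\sum_nn^{-2}|\mu_n\langle g,e_n\rangle-g(1)e_n'(1)|^2\le C\|g'\|^2$ for all $g\in\mathcal H$.

*Proof.* In Appendix B. ∎

Fix $g\in\mathcal H$ and put $\beta_n=(-1)^{n+1}\sqrt2\,g(1)/(n\pi)$. Define the nonempty convex set
$$\mathcal B=\Big\{b\in\ell^2:\ \|b\|_{\ell^2}\le\|g\|,\ \ \sum_nn^2(b_n-\beta_n)^2<\infty\Big\},$$
with the topology of $\ell^2$. For $b\in\mathcal B$, let
$$a_n=\sqrt{2+9b_n^2},\qquad\theta_n=(-1)^{n+1}\arcsin\frac{b_n}{a_n},\qquad\omega_n=n\pi+\theta_n.\tag{13}$$
A large $b_n$ is absorbed by the amplitude $a_n$, so that $|\theta_n|\le\arcsin\frac13$ always. This is why no smallness of $g$ will be needed.

**Lemma 3** ***[stable plants with prescribed gain coefficients].*** For each $b\in\mathcal B$, the pairs $(-\omega_n^2,a_n\omega_n)$ are the spectral data of a plant $\lambda_b$, and $-c_nS(\mu_n)=b_n$. These plants form an $H^{-1}$-bounded set, and $\phi_s(x)$ is continuous in $(b,s,x)$. Uniformly on $\mathcal B$,
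$$\|l(1,\cdot)\|\le C,\qquad\sum_n\Big|\frac{e_n'(1)}{n\pi}-(-1)^n\sqrt2\Big|^2\le C.\tag{14}$$

*Proof.* In Appendix C. ∎

The next lemma trades a very stable mode for an unstable one, with little effect on the leading eigenfunctions.

**Lemma 4** ***[insertion of an unstable eigenvalue].*** Let $\mathcal F$ be $H^{-1}$-bounded, and let $M\ge0$ satisfy $M>\sup_{\mathcal F}\mu_1$. The exchange (F4) has the following properties, uniformly on $\mathcal F$.

(a) For fixed $N$, and $\alpha$ in a compact subset of $(0,\infty)$, the new plants form an $H^{-1}$-bounded set.

(b) If $g(1)<0$ and $N$ is fixed, then $\langle g,\tilde\phi_M\rangle\to-\infty$ as $\alpha\to0$.

(c) Given $Q\in\mathbb N$ and $\varepsilon>0$, there is $\alpha^+>0$ such that, for all sufficiently large $N$,
$$\|\tilde e_{n+1}-e_n\|\le\varepsilon\quad(n\le Q,\ \alpha\le\alpha^+),\qquad|\langle g,\tilde\phi_M-\phi_M\rangle|\le\varepsilon\quad(\alpha=\alpha^+).$$

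*Proof.* In Appendix D. ∎

### B. Existence of the plant

Take $m\ge0$, numbers $0\le M_1<\dots<M_m$, indices $N_1<\dots<N_m$, and intervals $I_j=[\alpha_j^-,\alpha_j^+]\subset(0,\infty)$. For $b\in\mathcal B$ and $\alpha_j\in I_j$, set $\lambda^0=\lambda_b$. Obtain $\lambda^j$ from $\lambda^{j-1}$ by exchanging its $N_j$-th pair, whose eigenvalue is $-\omega_{N_j}^2$, for $(M_j,\alpha_j)$.

Superscripts refer to these plants. The set $\mathcal F_j$ of all $\lambda^j$ is $H^{-1}$-bounded by Lemmas 3 and 4(a), and it does not depend on the later exchanges. For the plant $\lambda^m$, condition (12) at $M_j$ says that
$$J_j:=S(M_j)+\langle g,\phi^m_{M_j}\rangle$$
vanishes.

**Proposition 3** ***[fixed point].*** There are $b\in\mathcal B$ and $\alpha_j\in I_j$ such that $\lambda^m$ satisfies (12) at all its negative eigenvalues and, for every $j$,
$$J_j>0\ \Rightarrow\ \alpha_j=\alpha_j^-,\qquad J_j<0\ \Rightarrow\ \alpha_j=\alpha_j^+.\tag{15}$$

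*Proof.* Define $T(b,\alpha)=(b^*,\alpha^*)$ as follows. Put $b^*_{N_j}=0$. For every other $n$, let $b_n^*$ be the coefficient of $g$ along the normalized eigenfunction of $\lambda^m$ with eigenvalue $-\omega_n^2$. Let $\alpha_j^*$ be the point of $I_j$ nearest to $\alpha_j-J_j$.

Bessel's inequality gives $\|b^*\|_{\ell^2}\le\|g\|$. For $n>N_m$ we have $b_n^*=\langle g,e_n^m\rangle$ and $\mu^m_n=-n^2\pi^2+O(n)$. By (10), the exchanges multiply $e_n'(1)$ by $1+O(n^{-2})$. Lemma 2(d) on $\mathcal F_m$ and (14) therefore give
$$-n^2\pi^2b_n^*=(-1)^n\sqrt2\,n\pi\,g(1)+nr_n,\qquad n>N_m,$$
with $(r_n)$ bounded in $\ell^2$ uniformly in $(b,\alpha)$. Hence $\sum_nn^2(b_n^*-\beta_n)^2\le R$ for some $R$ independent of $(b,\alpha)$.

This inequality defines a compact convex subset $\mathcal B_R$ of $\mathcal B$, and $T$ maps $\mathcal B_R\times\prod I_j$ into itself. By Lemma 3 and (7), (8), each eigenfunction of $\lambda^m$ depends continuously on $(b,\alpha)$ at every $x<1$. The eigenfunctions are uniformly bounded, so each coordinate of $T$ is continuous. Since the range lies in a compact set, $T$ is continuous.

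Schauder's theorem provides a fixed point. There, $b^*=b$ gives (12) by Lemma 3, and $\alpha^*=\alpha$ gives (15). ∎

**Theorem 1** ***[main result: every gain is a backstepping gain].*** Let $g\in\mathcal H$.

(i) The set $\Lambda(g)$ contains an open-loop stable plant. Consequently $\mathcal G(L^2)=\mathcal H$ and $\mathcal G(C^1)=\mathcal H_2$.

(ii) If $g(1)<0$, then for any $0\le M_1<\dots<M_m$ there is a plant in $\Lambda(g)$ whose nonnegative eigenvalues are exactly $M_1,\dots,M_m$.

*Proof.* Part (i) follows from Proposition 3 with $m=0$, Lemma 1, and Propositions 1 and 2. For (ii), we choose $N_j$ and $I_j$ so that (15) forces $J_j=0$.

*Step 1: choice of parameters.* Suppose that $\mathcal F_{j-1}$ has been fixed. By Lemma 2(c), there is $\delta_j>0$ with $P^{j-1}(M_j)\ge5\delta_j$ on $\mathcal F_{j-1}$. Expand
$$\phi^{j-1}_{M_j}=\sum_nt_ne_n^{j-1}.$$
By (5) and Lemma 2, $|t_n|\le C/n$ uniformly. We can therefore choose $Q_j>Q_{j-1}$, where $Q_0=0$, and then $0<\varepsilon_j\le\delta_j$, such that on $\mathcal F_{j-1}$
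$$2\|g\|\Big(\sum_{n>Q_j}t_n^2\Big)^{1/2}\le\delta_j,\qquad2\varepsilon_j\|g\|\sum_{n\le Q_j}|t_n|\le\delta_j.\tag{16}$$
For $j>1$ we also require
$$\varepsilon_j\le\varepsilon_{j-1}/2,\qquad2\varepsilon_j\|g\|\le\alpha_{j-1}^-\delta_{j-1}.\tag{17}$$
Apply Lemma 4(c) with $Q_j$ and $\varepsilon_j$ to obtain $\alpha_j^+$ and an index $N_j$ that exceeds $Q_j$ and all earlier $N_i$. Finally, use Lemma 4(b) to choose $\alpha_j^-\in(0,\alpha_j^+)$ such that
$$S(M_j)+\langle g,\phi^j_{M_j}\rangle\le-2\delta_j\quad\text{when }\alpha_j=\alpha_j^-.\tag{18}$$

*Step 2: effect of the later exchanges.* The first $Q_j$ eigenvalues of $\lambda^{j-1}$ survive in $\lambda^m$, because $Q_i$ is strictly increasing and $N_i>Q_i$. Summing the errors in Lemma 4(c) gives
$$\|e^m_{n+m-j+1}-e_n^{j-1}\|\le2\varepsilon_j,\qquad n\le Q_j.\tag{19}$$
For $j<m$, apply (19) at stage $j+1$ to $e_1^j=\alpha_j\phi^j_{M_j}$. With (17), this yields
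$$|\langle g,\phi^m_{M_j}-\phi^j_{M_j}\rangle|\le\delta_j,\tag{20}$$
which also holds trivially for $j=m$.

*Step 3: the endpoints are excluded.* Take the parameters given by Proposition 3, and assume inductively that $J_i=0$ for $i<j$.

If $\alpha_j=\alpha_j^-$, then (18) and (20) give $J_j<0$, contradicting (15).

Suppose that $\alpha_j=\alpha_j^+$, and put $h=g-\mathcal G(\lambda^{j-1})$. For $n\le Q_j$, the $n$-th spectral pair of $\lambda^{j-1}$ is also a pair of $\lambda^m$. Its eigenvalue is negative or equals some $M_i$ with $i<j$, so $\lambda^m$ satisfies (12) there. The right side of (12) depends only on the pair. Hence
$$\langle\mathcal G(\lambda^{j-1}),e_n^{j-1}\rangle=\langle g,e^m_{n+m-j+1}\rangle,$$
and (19) gives $|\langle h,e_n^{j-1}\rangle|\le2\varepsilon_j\|g\|$.

For $n>Q_j\ge j$, the coefficients of $\mathcal G(\lambda^{j-1})$ form a subsequence of $b$. The corresponding coefficients of $h$ thus have $\ell^2$ norm at most $2\|g\|$. By (16), $|\langle h,\phi^{j-1}_{M_j}\rangle|\le2\delta_j$. Using (20), Lemma 4(c) and (11), we obtain
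$$J_j\ge S(M_j)+\langle g,\phi^{j-1}_{M_j}\rangle-2\delta_j=P^{j-1}(M_j)+\langle h,\phi^{j-1}_{M_j}\rangle-2\delta_j\ge\delta_j.$$
This again contradicts (15).

Thus $\alpha_j$ is interior to $I_j$, and $J_j=0$. By induction, (12) holds at every eigenvalue, so $\lambda^m\in\Lambda(g)$. ∎

Some sign condition is necessary in (ii). If $g\ge0$, then (12) gives $S(\mu_1)\le0$, so every plant in $\Lambda(g)$ has $\mu_1\le-\pi^2$.

Since $g(1)=-\frac12\int_0^1\lambda$, part (ii) applies to the gain of every plant with positive mean reactivity, including those simulated in [1]. For example, the gain designed for the stable plant $\lambda\equiv10^{-3}$ is also the exact gain of a plant with eigenvalues $1,2,\dots,1000$. By Proposition 2, it is the exact gain of $C^1$ plants whose unstable eigenvalues are arbitrarily close to these.

## V. Loss of Stabilization under Delay

For $g\ne0$ and $D>0$, distinct plants in $\Lambda(g)$ have distinct predictor kernels. Indeed,
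$$\gamma(x,\cdot)=\sum_ne^{D\mu_nx}\langle g,e_n\rangle e_n$$
is analytic for $x>0$. Its leading term as $x\to\infty$ determines an eigenvalue and its eigenfunction, and hence $\lambda$. By Proposition 1, $\gamma$ is therefore not a function of $k(1,\cdot)$ on any open set of plants.

One might still hope to compute some stabilizing controller from $g$. The next theorem rules this out. It covers all bounded learned gains. It also covers the exact gains of any plant, since the series above and Lemma 2 give $|\rho(\tau)|\le C\tau^{-3/4}$.

**Theorem 2** ***[no predictor from the gain alone].*** Let $g\in\mathcal H$ with $g(1)<0$. Let $D>0$, $p\in L^\infty(0,1)$ and $\rho\in L^1(0,D)$ be arbitrary. For every sufficiently large $M$, there is a plant in $\Lambda(g)$ for which the closed loop (1), (4) has a nonzero solution proportional to $e^{st}$, with $s\in(M-1,M+1)$. If $g\in\mathcal H_2$, the plant can be taken in $C^1[0,1]$.

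*Proof.* The pair $u=e^{st}\phi_s$, $U=e^{s(t+D)}P(s)$ solves (1), (4) exactly when $s$ is a zero of
$$\Delta(s)=P(s)\Big(1-\int_0^De^{-s\tau}\rho(\tau)\,d\tau\Big)-e^{-sD}\langle p,\phi_s\rangle.$$

Apply Proposition 3 with $m=1$, $M_1=M$, $N_1=1$ and $\alpha_1^+=2\|g\|/S(M)$. Since $\|\tilde\phi_M\|=1/\alpha_1$, we have $J_1>0$ at $\alpha_1^+$. By Lemma 4(b), we can choose $\alpha_1^-$ so that $J_1<0$ there. Then (15) forces $J_1=0$. We obtain a plant $\tilde\lambda\in\Lambda(g)$ that arises from some $\lambda_b$ by one exchange. Below, quantities without a tilde refer to $\lambda_b$, and constants do not depend on $M$.

Fix $d$ such that $g\le g(1)/2$ on $[1-d,1]$. The first eigenfunction $\tilde\phi_M$ is positive. By (7), (8) and Lemma 2, $\tilde\phi_M\le\chi_M\le CS(M)$ on $[0,1-d]$. The identity $\langle g,\tilde\phi_M\rangle=-S(M)$ then bounds the integral over $[1-d,1]$ as well, so
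$$\|\tilde\phi_M\|_{L^1}\le CS(M).$$
Next, (F1) and (14) give $|P(M)-S(M)|\le C\|\psi_M\|=o(S(M))$. By (10), $\tilde P'(M)\ge S(M)/(CM)$ for large $M$, and $|\tilde e_n'(1)|\le Cn$ for $n\ge2$.

Parseval's identity and (5) yield
$$\frac{\langle p,\tilde\phi_s\rangle}{\tilde P(s)}=\frac{\langle p,\tilde\phi_M\rangle}{\tilde P'(M)(s-M)}-\sum_{n\ge2}\frac{\tilde e_n'(1)\langle p,\tilde e_n\rangle}{s+\omega_n^2}.$$
At $s=M\pm1$, the first term is $O(M)$, and the sum is $O(1)$ by the Cauchy–Schwarz inequality. Since $Me^{-MD}\to0$ and the Laplace transform of $\rho$ tends to zero, $\tilde\Delta/\tilde P\to1$ at these two points as $M\to\infty$. The function $\tilde P$ has opposite signs at them, so $\tilde\Delta$ vanishes in between.

The sign change persists under small $L^2$ perturbations of the plant. Proposition 2 gives the last assertion. ∎

## VI. Concluding Remarks

The first operator of the backstepping–predictor cascade is onto, and its level sets are infinite-dimensional. When the mean reactivity is positive, its output says nothing about the number or location of the unstable eigenvalues. Delay-free stabilization does not need that information. Under any positive delay, the gain alone is insufficient, so the second network of [1] does need an input beyond $k(1,\cdot)$.

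Two questions remain open. One is which unstable spectra occur when $g$ takes negative values but $g(1)\ge0$. The other is how small $\|\lambda\|$ and the overshoot $C_\lambda$ can be in Theorem 1(ii).

## Appendix A. Proofs of Propositions 1 and 2

With $G(\xi,\eta)=k(\xi+\eta,\xi-\eta)$, problem (2) becomes
$$G(\xi,\eta)=-\frac12\int_\eta^\xi\lambda+\int_\eta^\xi\!\int_0^\eta\lambda(\tau-s)G(\tau,s)\,ds\,d\tau.$$
The $j$-th term of the successive approximation series is a homogeneous polynomial in $\lambda$, bounded by $\|\lambda\|_{L^1}^{j+1}/j!$. Thus $G$ is continuous and depends analytically on $\lambda$. Gronwall's inequality gives
$$|G_{\lambda+h}-G_\lambda|(\xi,\eta)\le C\int_0^\xi|h|,$$
with $C$ uniform on bounded sets of plants.

Put $\xi=(1+y)/2$ and $\eta=(1-y)/2$. Differentiating $g(y)=G(\xi,\eta)$ gives
$$4g'(y)=-\lambda(\xi)-\lambda(\eta)+2R_\lambda(y),\tag{21}$$
where
$$R_\lambda(y)=\int_y^\xi\lambda(z)G(\xi,\xi-z)\,dz+\int_0^\eta\lambda(z)G(\eta,\eta-z)\,dz-\int_0^y\lambda(z)G(\eta+z,\eta)\,dz.$$
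Hence $\mathcal G:L^2\to\mathcal H$ is analytic, $R_\lambda$ is continuous, and
$$|R_{\lambda+h}(y)-R_\lambda(y)|\le C\int_0^\xi|h|.\tag{22}$$
The derivative of $R_\lambda$ in the direction $h$ obeys the same bound.

**Proof of Proposition 1.** Suppose that two plants have the same left half and the same gain. By (21) and (22), their difference satisfies $|h(\xi)|\le C\int_{1/2}^\xi|h|$, so $h=0$.

The derivative of the map in the proposition is block triangular. On perturbations supported in $(\frac12,1)$, the derivative of (21) is $-I$ plus an operator dominated by $C\int_{1/2}^\xi|h|$. A Neumann series inverts it. The analytic inverse function theorem completes the proof. ∎

**Proof of Proposition 2.** If $\lambda$ is continuous, then $G$ and $R_\lambda$ are $C^1$. Moreover $R_\lambda'(0)=0$: the contributions of $\xi$ and $\eta$ in the first two integrals cancel, and the remaining terms contain $G(\frac12,\frac12)=0$. The first assertion follows from (21).

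Now let $g\in\mathcal H_2$ and $\lambda\in\Lambda(g)$. Let $X\subset L^2$ consist of the functions symmetric about $\frac12$. The derivative of $R_\lambda$ maps $L^2$ boundedly into $L^\infty$, so it is Hilbert–Schmidt on $L^2$. By (21), the restriction of $\mathcal G'(\lambda)$ to $X$ is an isomorphism plus a compact operator. Its range is therefore closed and has finite codimension.

By Proposition 1, $\mathcal G'(\lambda)$ is onto. There is thus a finite-dimensional space $Y$ of smooth antisymmetric functions such that $\mathcal G'(\lambda)(X\oplus Y)=\mathcal H$. By the implicit function theorem, every smooth plant sufficiently close to $\lambda$ can be moved into $\Lambda(g)$ by a small element of $X\oplus Y$.

The resulting plant $\bar\lambda$ has a smooth antisymmetric part. By (21), its symmetric part is $(R_{\bar\lambda}-2g')(|2x-1|)$, which is continuous. Therefore $R_{\bar\lambda}-2g'$ is $C^1$ with zero derivative at $0$, and $\bar\lambda\in C^1$. ∎

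## Appendix B. Proof of Lemma 2

For $v\in H_0^1$,
$$\Big|\int\lambda v^2\Big|=2\Big|\int\sigma vv'\Big|\le2\|\sigma\|\,\|v\|^{1/2}\|v'\|^{3/2}\le\tfrac12\|v'\|^2+\nu\|v\|^2$$
with a uniform $\nu>0$. The form $\mathfrak a(v)=\int(v'^2+(\nu-\lambda)v^2)$ is thus uniformly equivalent to $\|v'\|^2$. The min-max principle gives (a).

Let $f\neq0$ solve $f''+\lambda f=sf$ with $s$ real, and put $z=f'+\sigma f$. Then
$$f'=z-\sigma f,\qquad z'=(s-\sigma^2)f+\sigma z.$$
With $\kappa=\max(1,\sqrt{|s|})$ and $r^2=f^2+z^2/\kappa^2$, we obtain
$$|r'/r|\le\frac\kappa2\Big|1+\frac s{\kappa^2}\Big|+|\sigma|+\sigma^2\le1+\sqrt{\max(s,0)}+|\sigma|+\sigma^2.\tag{23}$$
For $f=\phi_s$ we have $r(0)=1/\kappa$, and the upper bounds in (c) follow.

For $f=e_n$, part (a) shows that $\kappa$ is comparable to $n$, and (23) gives $\max r\le C\min r$. Take a cutoff $0\le\zeta\le1$ that vanishes on $[0,1-d]$ and equals one on $[1-d/2,1]$. For $v=\zeta e_n$, integration by parts gives
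$$\mathfrak a(v)=\|\zeta'e_n\|^2+(\nu-\mu_n)\|v\|^2\le C_dn^2E_n(1-d).$$
Since $\|v'+\sigma v\|\le C\|v'\|$, it follows that
$$\int_{1-d/2}^1r^2\le C_dE_n(1-d).$$
Taking $d=1$ bounds $r$ from above, and $\|e_n\|=1$ bounds it from below. Together with $r(1)=|e_n'(1)|/\kappa$, this proves (b).

For $s>\mu_1$, Sturm comparison gives $\phi_s\ge\phi_{\mu_1}\ge0$. By (5), $P(s)/(s-\mu_1)\ge1/(c_1|e_1'(1)|)$, which completes (c).

Finally,
$$\mu_n\langle g,e_n\rangle-g(1)e_n'(1)=-\int\big(g'e_n'+\sigma(ge_n)'\big).$$
The right side is the value at $e_n$ of a functional on $H_0^1$ with norm at most $C\|g'\|$. The functions $e_n/\sqrt{\nu-\mu_n}$ are orthonormal for $\mathfrak a$, so Bessel's inequality gives (d). ∎

## Appendix C. Proof of Lemma 3

For $b\in\mathcal B$ we have $b_n=O(1/n)$, and $n\pi\theta_n-g(1)$ belongs to $\ell^2$. Hence $-\omega_n^2+n^2\pi^2+2g(1)$ and $a_n\omega_n-\sqrt2n\pi$ belong to $\ell^2$, and (F2) provides $\lambda_b$. By (13), $-c_nS(\mu_n)=-a_n\sin\omega_n=b_n$.

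*Invertibility.* Following Duffin and Eachus [20], expand
$$\sin\omega_nx=\sum_{j\ge0}\frac{(\theta_nx)^j}{j!}\sin\Big(n\pi x+\frac{j\pi}2\Big).$$
The systems $\sqrt2\sin n\pi x$ and $\sqrt2\cos n\pi x$ are each orthonormal. The operator
$$(t_n)\mapsto\sqrt2\sum_nt_n(\sin\omega_nx-\sin n\pi x)$$
from $\ell^2$ to $L^2$ therefore has norm at most $e^{\arcsin(1/3)}-1<\frac12$. Passing to its adjoint and using $a_n^2\ge2$, we find
$$\langle(I+F)v,v\rangle=\sum_na_n^2\langle v,\sin(\omega_n\,\cdot)\rangle^2\ge\tfrac14\|v\|^2.\tag{24}$$
The same expansion shows that the functions $\cos\omega_nx$ satisfy a uniform Bessel inequality.

*Kernel bounds.* We have $F(x,y)=\Phi(x-y)-\Phi(x+y)$, where
$$\Phi(t)=\sum_n\Big(\frac{a_n^2}2\cos\omega_nt-\cos n\pi t\Big)=-t\sum_n\theta_n\sin n\pi t+\sum_nr_n(t,b_n).$$
For $|t|\le2$ and $|b_n|\le\|g\|$, Taylor's formula gives $|r_n|\le Cb_n^2$ and $|\partial r_n/\partial b_n|\le C|b_n|$. Also, $\theta_n$ is a Lipschitz function of $b_n$ that vanishes at zero. Thus $b\mapsto\Phi$ is bounded and Lipschitz from $\mathcal B$ into $L^2(-2,2)$.

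Inequality (24) persists when $I+F$ is compressed to $L^2(0,x)$. By (6), $l(x,\cdot)\in L^2(0,x)$ is therefore bounded and Lipschitz in $b$, uniformly in $x$. Continuity of $l$ extends this to $x=1$. This proves the first bound in (14) and the continuity of $\phi_s=(I+L)\psi_s$.

By (6) on the diagonal, a primitive of $\lambda_b$ is
$$\sigma(x)=-2\big(l(x,x)+\Phi(0)\big)=-2\Phi(2x)+2\int_0^xl(x,z)F(z,x)\,dz,$$
which is uniformly bounded in $L^2$.

*Boundary derivatives.* Differentiate $\omega P(-\omega^2)=\sin\omega+\int_0^1l(1,y)\sin\omega y\,dy$ at $\omega_n$, and use (5). This gives
$$\frac{e_n'(1)}{\omega_n}\cdot a_n\Big(\cos\omega_n+\int_0^1y\,l(1,y)\cos\omega_ny\,dy\Big)=2.$$
The first factor is bounded by Lemma 2(b). The second differs from $(-1)^n\sqrt2$ by a sequence uniformly bounded in $\ell^2$. Since $\omega_n/(n\pi)=1+O(1/n)$, the second bound in (14) follows. ∎

## Appendix D. Proof of Lemma 4

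(a) Fix $N$. By (5) and Lemma 2, $|W(1)|$ is bounded away from zero and $W'$ is bounded. There are thus $d,w>0$ such that $|W|\ge w$ on $[1-d,1]$. On $[0,1-d]$ we have $E_N\ge1/C_d$. Hence $Z$ in (9) is bounded away from zero. Its derivative is bounded, so the primitive $\sigma+2Z'/Z$ of $\tilde\lambda$ is bounded in $L^2$.

(b) Decrease $d$ so that $g\le g(1)/2$ on $[1-d,1]$. The first eigenfunction $\tilde\phi_M$ is positive, and so is $\chi_M$. On $[0,1-d]$ we have $\tilde\phi_M\le\chi_M\le C$. For $0<d'<d$, formula (7) and the bounds $|e_N|\ge e_N^2/C$ and $E_N(1-d')\le Cd'$ give
$$\int_{1-d}^{1-d'}\chi_M\ge\frac wC\log\frac{E_N(1-d)}{E_N(1-d')}-C\ge\frac1C\log\frac1{d'}-C.$$
For fixed $d'$, the function $\chi_M$ is uniformly bounded on $[0,1-d']$. By (8), $\tilde\phi_M\ge\chi_M/2$ there once $\alpha$ is small enough. For such $\alpha$,
$$\langle g,\tilde\phi_M\rangle\le C-\frac1C\log\frac1{d'}.$$
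Since $d'$ is arbitrary, (b) follows.

(c) Let $s\in\{M,\mu_1,\dots,\mu_Q\}$ and let $N$ be large. The identity
$$(s-\mu_N)\int_0^xe_N\phi_s=e_N(\phi_s'+\sigma\phi_s)-(e_N'+\sigma e_N)\phi_s$$
and Lemma 2 show that the integral is $O(1/N)$. For any $d\in(0,1)$, we therefore have $|\chi_s-\phi_s|\le C_d/N$ on $[0,1-d]$. When $N\ge C_d$, formula (8) gives
$$|\tilde\phi_s-\phi_s|\le C_d/N+C\alpha^2\quad\text{on }[0,1-d],$$
with $C$ independent of $d$.

For $n\le Q$, both $e_n$ and $\tilde e_{n+1}=c_n\tilde\phi_{\mu_n}$ have norm one, and $e_n$ is bounded. Also, $\|\tilde\phi_M\|=1/\alpha$. Splitting the integrals at $1-d$, we obtain
$$\|\tilde e_{n+1}-e_n\|^2=2\langle e_n,e_n-\tilde e_{n+1}\rangle\le C_d/N+C\alpha^2+C\sqrt d,$$
$$|\langle g,\tilde\phi_M-\phi_M\rangle|\le C_d/N+C\alpha^2+Cd+C\sqrt d/\alpha.$$
Choose first $\alpha^+$ small, then $d$ small, and then $N$ large. ∎
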